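# Query Learning of Regular Tree Languages: One Counter per Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drewes and Högberg showed that the minimal partial tree automaton of a regular tree language can be learned from membership and equivalence queries, in time polynomial in the size of that automaton and of the counter-examples. We give a short, self-contained proof. The states are numbered, with 0 standing for "undefined", and the learner responds to a counter-example by adding 1 to a single wrong entry of its transition table. One counting argument yields termination, minimality, and the avoidance of dead states. A small addition recovers the original query bounds, and in fact the original learner.

## 1. Introduction

In Angluin's model of query learning [Ang], a *learner* has to identify an unknown language $U$ with the help of a *teacher*. It may ask whether an object belongs to $U$ (a membership query) and whether an automaton recognizes $U$ (an equivalence query). A negative answer to the latter comes with a counter-example, that is, an object which the automaton misclassifies.

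Sakakibara [Sak] carried Angluin's algorithm over from strings to trees. His learner builds a total automaton, which may have exponentially more transitions than a partial one. Drewes and Högberg [DH, Theorems 4.3 and 4.8] removed this drawback. Let $(\Sigma,Q,\delta,F)$ be the minimal partial automaton for $U$, let $r$ be the largest rank of a symbol, and let $m$ be the largest size of a counter-example. Their theorem says that this automaton can be learned in time

$$O(r\cdot|Q|\cdot|\delta|\cdot(|Q|+m)).$$

They also observe that $|Q|+|\delta|+1$ equivalence queries and $M+|Q|\cdot(|\delta|+1)$ membership queries suffice, where $M$ is the total size of the counter-examples. We prove all of this in the same model of computation, without the factor $r$.

Let us first recall how the known proofs work. The learner of [DH] maintains an *observation table*, made of trees that represent states, trees that represent transitions, and contexts that tell trees apart. The method was extended to weighted automata (see [Mal] and the survey [Dre]), and [DHM] recasts it as an abstract data type with realizations by tables and by trees. To our knowledge, all existing proofs derive the automaton from such a store of contexts. In [DH], whose proof takes twelve lemmas, this causes two kinds of work.

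1. The table must be kept complete and small, and its rows for states must stay distinct. The automaton derived from it must be shown to be well defined, to agree with the table, and to be cheap to rebuild.

   Our learner stores the automaton itself and keeps no contexts. Each transition tries the states $1,2,3,\dots$ as its target, moving on whenever the current one is refuted. If it runs out of states, it has discovered a new one.

2. A counter-example may reveal either a missing transition or a wrong one. The two cases call for different repairs and different lemmas.

   We treat the dead state as candidate number 0. A missing transition is then simply a transition with the wrong target 0, and there is only one repair. Since a transition is stored only after 0 has been refuted, dead states never enter the automaton.

Several ingredients are borrowed. The search for a wrong transition (Lemma 3.2) is Shapiro's contradiction backtracking [Sha] as used in [DH]; for strings, compare Rivest and Schapire [RS]. Replacing a refuted rule by the next candidate is the strategy of Shapiro's model inference, which Ishizaka [Ish] adapted to regular string languages, introducing states as they are needed. Creating a state once it is separated from all known ones, and counting separated pairs to measure progress, are also features of the $L^{\#}$ algorithm [VGRW]. Our contribution is the reduction of the theorem on partial tree automata to counters that start at the dead state, and the proof that results.

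Section 2 fixes notation, and Section 3 presents the learner together with an example. Section 4 proves correctness and the time bound, and then turns to the number of queries. Section 5 concludes.

## 2. Trees and Tree Automata

We write $[n]=\{1,\dots,n\}$. Let $\Sigma$ be a finite ranked alphabet and $\Sigma_{(k)}$ its set of symbols of rank $k$. The set $\mathrm T_\Sigma$ of *trees* consists of the terms $f[t_1,\dots,t_k]$ with $f\in\Sigma_{(k)}$ and $t_1,\dots,t_k\in \mathrm T_\Sigma$. The size $|t|$ is the number of nodes of $t$. A *context* $c$ is a tree over $\Sigma$ in which exactly one leaf is a hole, and $c[\![s]\!]$ results from filling the hole with $s$.

A (deterministic, partial, bottom-up) *finite tree automaton*, or *fta*, is a tuple $A=(\Sigma,Q,\delta,F)$. Here $Q$ is a finite set of states, $F\subseteq Q$ is the set of final states, and $\delta$ is a partial function that maps pairs $(q_1\cdots q_k,f)\in Q^k\times\Sigma_{(k)}$ to states. The number $|\delta|$ of *transitions* is the size of its domain. We put

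$$\delta(f[t_1,\dots,t_k])=\delta(\delta(t_1)\cdots\delta(t_k),f)$$

whenever everything on the right is defined. The fta accepts $t$ if $\delta(t)$ is defined and final, and it *recognizes* the set of trees it accepts. Such sets are called *regular*. An fta is *minimal* if no fta with fewer states recognizes the same language.

Fix a regular language $U\subseteq\mathrm T_\Sigma$, and let $U(t)$ be the truth value of $t\in U$. Let $\bot\notin\Sigma$ be an extra symbol of rank 0, so that no tree containing $\bot$ lies in $U$. A context $c$ *separates* $s,s'\in \mathrm T_\Sigma\cup\{\bot\}$ if $U(c[\![s]\!])\ne U(c[\![s']\!])$. If no context does, then $s$ and $s'$ are *equivalent*, written $s\sim s'$.

A tree $s$ is *live* if $s\not\sim\bot$, that is, if it is a subtree of some tree in $U$. The remaining trees are the "forbidden subtrees" of [DH], which give rise to dead states.

**Lemma 2.1.** *Let $(\Sigma,Q,\delta,F)$ recognize $U$, and let $s,s'\in\mathrm T_\Sigma$. If $s$ is live, then $\delta(s)$ is defined. If $\delta(s)$ and $\delta(s')$ are defined and equal, then $s\sim s'$.*

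*Proof.* The evaluation of $\delta(c[\![s]\!])$ requires the value $\delta(s)$, and it depends on $s$ only through this value. □

## 3. Learning a Regular Tree Language

The learner keeps a list of trees, one for each state, and a transition table whose cells are counters.

**Definition 3.1** (Hypothesis). A *hypothesis* $H$ consists of a list $s_0,s_1,\dots,s_n$, where $s_0=\bot$ and $s_1,\dots,s_n\in\mathrm T_\Sigma$, and a *counter* $h(e)\in\{0,\dots,n\}$ for every *entry* $e=(i_1\cdots i_k,f)\in[n]^k\times\Sigma_{(k)}$. The tree of this entry is

$$t_e=f[s_{i_1},\dots,s_{i_k}].$$

The entry $e$ is *active* if $h(e)>0$. A context *refutes* $e$ if it separates $t_e$ from $s_{h(e)}$.

The fta $A_H$ has the state set $[n]$, the transition $e\mapsto h(e)$ for each active entry $e$, and the final states $\{j\in[n]\mid s_j\in U\}$.

A counter expresses the guess $t_e\sim s_{h(e)}$. Every counter-example disproves one of these guesses.

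**Lemma 3.2.** *Given a counter-example $t$ to $A_H$, one can find an entry $e$ and a context $c$ refuting it with at most $|t|$ membership queries.*

*Proof.* Visit the nodes of $t$, children before parents, replacing the subtree at each visited node by some $s_j$ and marking the node with $j$, as follows. When a node is reached, its label and the marks of its children form an entry $e$, and the subtree at this node has become $t_e$. Replace it by $s_{h(e)}$. Stop after the root or after the first mark 0. This makes at most $|t|$ steps, each of the form

$$c[\![t_e]\!]\ \longrightarrow\ c[\![s_{h(e)}]\!].$$

The nonzero marks are the states that $A_H$ computes on $t$. So either $A_H$ gets stuck and the last tree contains $\bot$, or $A_H$ reaches a state $j$ at the root and the last tree is $s_j$. In both cases, the last tree lies in $U$ if and only if $A_H$ accepts $t$.

Since $t$ is a counter-example, exactly one of the first and the last tree lies in $U$. Hence some step changes membership in $U$, and we return $e$ and $c$ from the first such step. The last tree needs no query, and all earlier ones belong to $\mathrm T_\Sigma$. □

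Call this procedure REFUTE. The learner starts with $n=0$. All counters start at 0, including those of the entries that come into existence when $n$ grows.

```
while the teacher answers A_H with a counter-example t do
    (e, c) := REFUTE(t);
    INCREMENT(e)
return A_H

procedure INCREMENT(e)
    h(e) := h(e) + 1;
    if h(e) > n then
        n := n + 1;  s_n := t_e;  ask for U(s_n)
```

As an example, let $U=\{f[a,b]\}$, where $f$ has rank 2 and $a,b$ have rank 0. Until a final state appears, the only counter-example is $f[a,b]$. Writing $a$ and $b$ for the two entries of rank 0, we obtain the following run.

| Round | Step that changes membership | Counter | New state |
|---|---|---|---|
| 1 | $f[a,b]\to f[\bot,b]$ | $h(a)=1$ | $s_1=a$ |
| 2 | $f[a,b]\to f[a,\bot]$ | $h(b)=1$ | |
| 3 | $f[a,b]\to f[a,a]$ | $h(b)=2$ | $s_2=b$ |
| 4 | $f[a,b]\to\bot$ | $h(1\,2,f)=1$ | |
| 5 | $f[a,b]\to a$ | $h(1\,2,f)=2$ | |
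| 6 | $f[a,b]\to b$ | $h(1\,2,f)=3$ | $s_3=f[a,b]$ |

Now $A_H$ recognizes $U$. The other eight entries for $f$ have never been touched.

## 4. Correctness and Complexity

The analysis rests on the following lemma. Its first part also shows that no state or transition is ever represented by a forbidden subtree.

**Lemma 4.1.** *Let $(\Sigma,Q,\delta,F)$ be any fta recognizing $U$. Suppose that $H$ arises from the initial hypothesis by calls of INCREMENT, each on an entry that is refuted by some context at the time. Then*

1. *$s_0,\dots,s_n$ are pairwise inequivalent, and $t_e$ is live for every active $e$;*
2. *$n\le|Q|$, and at most $|\delta|$ entries are active;*
3. *the number of calls is at most $|Q|\cdot|\delta|$.*

*Proof.* The counter $h(e)$ leaves a value $j$ only when $t_e$ has been separated from $s_j$, and these trees never change. Hence

$$t_e\not\sim s_j\quad\text{for all } j<h(e).\tag{$*$}$$

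Taking $j=0$ shows that the trees of active entries are live. A tree $t_e$ is appended as $s_n$ when $h(e)$ reaches $n$, so by $(*)$ it is inequivalent to $s_0,\dots,s_{n-1}$. This proves part 1.

By part 1 and Lemma 2.1, the states $q_i=\delta(s_i)$, $i\in[n]$, are defined and pairwise distinct. Thus $n\le|Q|$, and the map $(i_1\cdots i_k,f)\mapsto(q_{i_1}\cdots q_{i_k},f)$ is injective. It sends each active entry $e$ into the domain of $\delta$, because $t_e$ is live and so $\delta(t_e)$ is defined. This proves part 2.

The number of calls is the sum of all counters, which has at most $|\delta|$ nonzero terms, each at most $|Q|$. □

**Theorem 4.2.** *The learner terminates and returns the minimal fta recognizing $U$, which is unique up to the names of its states.*

*Proof.* By Lemmas 3.2 and 4.1, the loop ends. At that point $A_H$ recognizes $U$, and by Lemma 4.1 no fta for $U$ has fewer states or fewer transitions.

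Uniqueness is classical, but it can be read off as well. If $(\Sigma,Q,\delta,F)$ recognizes $U$ with $n$ states, then these states are $q_i=\delta(s_i)$, $i\in[n]$. The state $q_j$ is final if and only if $s_j\in U$. For $e=(i_1\cdots i_k,f)$, Lemma 2.1 and the inequivalence of $s_0,\dots,s_n$ show that $\delta(q_{i_1}\cdots q_{i_k},f)=q_j$ if and only if $t_e\sim s_j$. So the fta is determined by $U$ and the list. □

From now on, $(\Sigma,Q,\delta,F)$ is the minimal fta for $U$. We measure time as in [DH]: the learner runs on a unit-cost random access machine, trees are pointer structures that may share subtrees, and a query takes one step. Parameters in $O$-expressions count as at least 1.

**Theorem 4.3.** *The learner can be implemented to run in time $O(m\cdot|Q|\cdot|\delta|)$.*

*Proof.* Store only the active entries, in one trie per symbol. The counter of $(i_1\cdots i_k,f)$ is reached from $f$ through $k$ arrays indexed by $i_1,\dots,i_k$, and a failed lookup means 0. A lookup thus takes time $O(k+1)$. The tries and the bits $U(s_j)$ represent $A_H$, so nothing has to be built for an equivalence query.

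Arrays are enlarged by doubling, at a cost of $O(|Q|)$ per array over the whole run. An active entry stems from a node of a counter-example, so it needs $k<m$ arrays. All arrays together therefore cost $O(m\cdot|Q|\cdot|\delta|)$.

Represent $t_e$ by one node pointing to $s_{i_1},\dots,s_{i_k}$. A step of REFUTE at a node of rank $k$ consists of one lookup, one change of a pointer, and at most one query. The numbers $k+1$ sum to less than $2|t|$ over the nodes of $t$. Apart from the growth of arrays, a round thus takes time $O(m)$, and by Lemma 4.1 there are at most $|Q|\cdot|\delta|$ rounds. □

This proves the theorem of Drewes and Högberg. It remains to match their query counts, since so far every increment costs an equivalence query. For this it suffices to remember the contexts that have refuted active entries and to try them again before consulting the teacher. They are collected in a set $C$, which is initially empty.

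```
while the teacher answers A_H with a counter-example t do
    (e, c) := REFUTE(t);
    if h(e) = 0 then
        INCREMENT(e);  SETTLE(e)
    else
        C := C ∪ {c};  SETTLE(e);
        for every other active entry e' do SETTLE(e')
return A_H

procedure SETTLE(e)
    while some context in C refutes e do INCREMENT(e)
```

Each value $U(c[\![t_e]\!])$ with $c\in C$ and $e$ active is requested once and stored with $e$. SETTLE needs no other values, since each of $s_1,\dots,s_n$ is the tree of an active entry.

**Theorem 4.4.** *The second learner returns the minimal fta recognizing $U$ in time $O(|Q|\cdot|\delta|\cdot(|Q|+m))$. It asks at most $|Q|+|\delta|+1$ equivalence queries and at most $M+|Q|\cdot(|\delta|+1)$ membership queries.*

*Proof.* Only refuted entries are incremented, and every round makes at least one increment. Hence Lemma 4.1 and the proof of Theorem 4.2 apply unchanged.

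At the end of a round, no context in $C$ refutes an active entry. A context that is added to $C$ therefore separates two live trees, $t_e$ and $s_{h(e)}$, which no earlier member of $C$ separates. So it properly refines the partition that $C$ induces on the live trees. By Lemma 2.1, this partition has at most $|Q|$ blocks, whence $|C|\le|Q|$.

Each round activates an entry or enlarges $C$, so there are at most $|Q|+|\delta|$ counter-examples. There are at most $M$ membership queries in REFUTE, at most $|Q|$ in INCREMENT, and at most $|Q|\cdot|\delta|$ for the stored values.

Keep each context together with the address of its hole, so that filling it takes constant time. SETTLE is called at most $|\delta|+|Q|\cdot|\delta|$ times and makes at most $|Q|\cdot|\delta|$ increments in total. Each test of its loop condition takes time $O(|Q|)$. This adds $O(|Q|^2\cdot|\delta|)$ to the bound of Theorem 4.3. □

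**Remark 4.5.** The theorems of [DH] are phrased for a particular learner with a table $(S,R,C)$. Theorem 4.4 covers this reading too, because the second learner implements that one. Put $S=\{s_1,\dots,s_n\}$ and $R=\{t_e\mid e\text{ active}\}$, and call $(U(c[\![s]\!]))_{c\in C}$ the *row* of $s$.

For $j\ge1$, the inequivalence $(*)$ is now witnessed by a member of $C$, so the trees in $S$ have distinct rows. Hence SETTLE$(e)$ stops at the unique $s_j$ with the same row as $t_e$, and it appends $t_e$ exactly if there was none. Thus $A_H$ is the automaton synthesized from the table, and settling performs the procedure COMPLETE of [DH].

The steps of REFUTE with $t_e\in S$ leave the tree unchanged. The others are the steps of the procedure EXTEND of [DH], with $h(e)=0$ corresponding to $t_e\notin R$. Finally, in the else branch, $t_e$ shared its row with $s_{h(e)}$ until $c$ was added. Its row is therefore new, and $t_e$ joins $S$, just as in EXTEND.

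## 5. Conclusion

Learning a minimal partial tree automaton comes down to two facts: a counter-example exposes a wrong counter, and a wrong counter can safely be increased. Because the first value a counter must overcome stands for the dead state, the learner pays only for transitions of the partial automaton. The observation table plays no part in correctness or in the time bound. It reappears in Theorem 4.4 as a cache that saves queries.

The proof uses that each transition has finitely many candidate targets, which can be discarded one at a time. It would be interesting to know whether an equally short argument covers the weighted automata of [Mal] and [DHM], where a weight must be found along with the target.
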